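# On the space complexity of one-pass compression against efficient adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known memory lower bounds for one-pass compression show that a small compressor fails on some string, but not that anyone can find such a string. Fix $\ell \geq 1$ and let $H_\ell$ denote $\ell$th-order empirical entropy. Call a one-pass compressor of $n$-ary strings *secure with ratio $\lambda$* if no polynomial-size adversary, even one watching its memory, has a non-negligible chance of feeding it a string $S$ that is decompressed incorrectly or takes more than $(\lambda H_\ell(S) + o(\log n))|S| + O(n^{\ell+1}\log n)$ bits. We determine, to within a factor of $n^\epsilon$ for every $\epsilon > 0$, how much memory a polynomial-time secure compressor needs; the decompressor's memory is not counted. For constant $\lambda \geq 1$ the answer is $n^{\ell+1/\lambda}$ bits, unconditionally, so cryptography gives no advantage over lossless compression. For $\lambda = n^\gamma$ with constant $\gamma > 0$, it is $n^{\max(\ell-\gamma,\,\ell/2)}$ bits if one-way functions exist and $n^\ell$ bits if they do not.

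## 1 Introduction

A one-pass compressor must remember something about what it has read, and the number of bits it keeps is called its footprint. In 2006 Gagie [6] asked what footprint is needed to store every $n$-ary string $S$ in

$$\bigl(\lambda H_\ell(S) + \mu\bigr)|S| + O(n^{\ell+1}\log n) \tag{1}$$

bits, with constant ratio $\lambda$ and slack $\mu \in o(\log n)$. He showed that $O(n^{\ell+\epsilon}\log n)$ bits suffice, with $\lambda$ depending on $\epsilon$, and that $o(n^\ell \log n)$ bits do not. Gagie and Manzini [9] (see also [8, Chapter 5]) then found the exponent. For any constants $\lambda \geq 1$ and $\mu > 0$ they gave a lossless, polynomial-time, one-pass algorithm meeting (1) with footprint $O(n^{\ell+1/\lambda}\log^2 n)$, and they ruled out footprint $O(n^{\ell+1/\lambda-\epsilon})$.

These lower bounds, and their extensions to several passes [7], are counting arguments. If a compressor has few states and prints few bits while reading a block, then some other block takes it between the same states with the same output. Many systems in daily use disregard this objection. The rsync utility [16] and deduplicating storage systems [17] treat two blocks as equal when their cryptographic digests are equal, a practice known as compare-by-hash [10]. They mishandle some inputs, but they are trusted because those inputs are thought to be hard to find. Can the lower bounds on footprints be evaded in the same way?

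We study this question in the white-box streaming model of Ajtai et al. [1], in which an adversary chooses the input while watching the algorithm's memory. They showed that cryptography saves memory for several problems when the adversary is efficient, but their lower bounds for frequency moments and rank assume an unbounded adversary. Naor and Rothblum [12], for memory checking, and Naor and Yogev [13], for Bloom filters, proved that certain space bounds can be beaten exactly when one-way functions exist. Boyle, LaVigne and Vaikuntanathan [3] used reconstruction attacks to prove unconditional lower bounds for property-preserving hashing. We know of no corresponding results for compression.

Both kinds of behaviour turn out to occur. Throughout, $\ell \geq 1$ is fixed and $n$ is large. In Section 2 we define security, and in Section 3 we prove that the infimum of the exponents $x$ for which a polynomial-time compressor can have footprint $O(n^x)$ is as shown in the last two columns below. The first column of exponents is from [6, 9].

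| Ratio | Lossless | Secure, if one-way functions exist | Secure, if they do not |
|---|---|---|---|
| constant $\lambda \geq 1$ | $\ell + 1/\lambda$ | $\ell + 1/\lambda$ | $\ell + 1/\lambda$ |
| $\lambda = n^\gamma$, $\gamma > 0$ | $\ell$ | $\max(\ell-\gamma,\ \ell/2)$ | $\ell$ |

The hard strings in [6] have $H_\ell(S) = 0$, so the ratio is irrelevant to them. By the second row, if one-way functions exist then they can be compressed securely with footprint about $n^{\ell/2}$, and the argument of [6] cannot be turned into an efficient attack. The first row therefore needs a different argument. Our main result, Theorem 4, is an attack that builds a bad string one word at a time, using only the numbers of bits printed in trial runs. It succeeds with probability at least $1/(2\log n)$, whatever hash functions the compressor uses.

## 2 Entropy and adversaries

Let $S = s_1 \cdots s_{|S|}$. For $i > \ell$, the context of position $i$ is $s_{i-\ell}\cdots s_{i-1}$. Suppose we charge each such position $\log(1/\pi)$ bits, where $\pi$ is the relative frequency of $s_i$ among the positions with the same context, and logarithms are base 2. The total charge is $|S|H_\ell(S)$, and no other assignment of conditional probabilities gives a smaller total.

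For each $\ell$-tuple $\alpha$, let $\varphi(\alpha)$ be a character that follows $\alpha$ most often. Call a position a *surprise* if its context is $\alpha$ and its character is not $\varphi(\alpha)$. For example, if $S$ is CANADA and $\ell = 1$, then N and D are charged one bit each, $H_1(S) = 1/3$, and one of those two positions is a surprise.

**Lemma 1.** *(a) There are at most $|S|H_\ell(S)$ surprises.*

*(b) Suppose each $\ell$-tuple $\alpha$ is given a set $F_\alpha$ of characters. Let $G$ be a set of positions $i > \ell$ at which $s_i$ belongs to the set $F_{(i)}$ given to its context. If at most $p|S|$ positions are outside $G$, where $0 < p \leq 1/2$, then*

$$H_\ell(S) \leq \frac{1}{|S|}\sum_{i \in G} \log |F_{(i)}| + p \log \frac{4n}{p}.$$

*Proof.* A surprise has relative frequency at most $1/2$, which gives (a). For (b), in context $\alpha$ spread probability $1-p$ evenly over $F_\alpha$ (over the alphabet, if $F_\alpha$ is empty) and probability $p$ evenly over the alphabet. A position in $G$ is charged at most $\log|F_{(i)}| + 2p$, and any other at most $\log(n/p)$. □

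A *compressor with footprint $f$* has at most $2^f$ states. On reading a character it may toss fresh coins, change state and append bits to a write-only output. It does this once more when told the input has ended. Its decompressor is a function of the output. The compressor is *polynomial-time* if each step takes time polynomial in $n$.

An *adversary* presents characters one at a time and decides when to stop, seeing all the compressor's states, past coins and output. It *wins* if the resulting string $S$ is decompressed incorrectly or its encoding is longer than (1), for some fixed choice of the hidden constant. The compressor is *$(\lambda,\mu)$-secure* if every adversary implemented by circuits of size polynomial in $n$ wins with probability $n^{-\omega(1)}$. In particular, security concerns only inputs of polynomial length. Both $\lambda \geq 1$ and $\mu$ may depend on $n$.

By one-way functions we mean functions that are one-way against polynomial-size circuits. We use two published results about them.

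- **Target collision resistance** (Naor and Yung [14], Rompel [15]). Suppose one-way functions exist. Then for any $\epsilon > 0$ and polynomially bounded $M$ there is a family of hash functions $h_k$ on $M$-character strings, with keys and digests of at most $n^\epsilon$ bits, with the following property: a polynomial-size adversary that first names $X$, and is then given a uniformly random key $k$, finds $X' \neq X$ with $h_k(X') = h_k(X)$ with probability $n^{-\omega(1)}$. The usual tree construction, with a small power of $n$ as security parameter, takes polynomial time and $O(M\log n + n^\epsilon)$ bits of workspace.
- **Sampling preimages** (Impagliazzo and Luby [11]). Suppose one-way functions do not exist. Then for any functions $F_n$ computable in time polynomial in $n$ there are polynomial-size samplers $I_n$ such that, for infinitely many $n$ and uniformly random $x$, the pairs $(x, F_n(x))$ and $(I_n(F_n(x)), F_n(x))$ are within statistical distance $1/n$.

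We write $\mathbf{H}$ and $\mathbf{I}$ for Shannon entropy and mutual information (see, e.g., [4]). By Pinsker's inequality, replacing $X$ by an independent copy changes the distribution of $(X,V)$ by at most $\sqrt{\mathbf{I}(X;V)}$ in statistical distance.

## 3 Upper and lower bounds on secure footprints

Our algorithm compares a sliding window against stored digests, as do rsync [16] and Bentley and McIlroy's compressor [2]. What we add is a rule for deciding which windows to store, under which the number of insertions can be charged to $H_\ell(S)$. Each key is drawn only after its window has been read, so target collision resistance is enough.

**Theorem 1.** *Suppose one-way functions exist, and let $\epsilon, \mu > 0$ be constants. Given an integer $r$ with $1 \leq r \leq n^{\ell/2}$, a polynomial-time compressor can be $(O(r\log^2 n), \mu)$-secure with footprint $O(n^{\ell+\epsilon}/r)$. Its decompressor also takes polynomial time.*

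*Proof.* Let $M = r\lceil c\log n\rceil$ for a large constant $c$. The compressor keeps a table of at most $2\lceil n^\ell/r\rceil$ pairs, each a key and a digest, and a buffer of $M + 2r$ characters. For $0 \leq t \leq 2r$, let $X_t$ be the window of $M$ characters that follows the first $t$ characters in the buffer. Whenever the buffer is full, the compressor performs the first of these operations that applies, prefixing its output with a two-bit tag.

1. *Match.* If $h_k(X_t) = y$ for some $t$ and some pair $(k,y)$ in the table, it prints $t$, the pair's index and the first $t$ characters. It removes $t + M$ characters from the buffer.
2. *Repeat.* If $X_t = X_u$ for some $0 \leq t < u \leq r$, it prints $t$, $u$ and the first $u$ characters. It removes $u + M$ characters.
3. *Insert.* Otherwise, it empties the table if the table is full, draws a fresh key $k$ and adds $(k, h_k(X_r))$. It prints and removes the first $r + M$ characters.

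At the end of the input it prints the fourth tag and whatever remains in the buffer. The footprint is $O(r\log^2 n + n^{\ell+\epsilon}/r) = O(n^{\ell+\epsilon}/r)$.

The decompressor keeps the inserted windows themselves, since they were printed in full. It undoes a repeat by copying $M$ characters, one at a time, from $u-t$ positions back. It can err only if some window matches a pair that was inserted for a different window. Suppose a polynomial-size adversary causes this with non-negligible probability. We can simulate the game, guess which of the polynomially many insertions is involved, name its window as our target and use the key we are given for that insertion. This contradicts target collision resistance.

It remains to bound the encoding's length. Call an operation *clean* if the buffer contains no surprise. Every operation removes at least $M$ characters and the buffer holds at most $2M$, so each position is in the buffer for at most two operations. By Lemma 1(a), at most $2|S|H_\ell(S)$ operations are not clean.

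Let $\Phi(\alpha)$ be the $\ell$-tuple obtained from $\alpha$ by appending $\varphi(\alpha)$ and deleting the first character. Let $W(\alpha)$ be the $M$-character string that starts with $\alpha$ and continues according to $\varphi$. Say $\alpha$ is *marked* if the table holds a pair inserted for $W(\alpha)$, and *covered* if $\Phi^u(\alpha)$ is marked for some $0 \leq u < r$.

Consider a clean insertion, and let $\alpha_t$ be the first $\ell$ characters of $X_t$. Then $X_t = W(\alpha_t)$ and $\alpha_{t+1} = \Phi(\alpha_t)$. Since there was no match, none of $\alpha_0,\ldots,\alpha_{2r}$ was marked, so none of $\alpha_1,\ldots,\alpha_r$ was covered. Since there was no repeat, these $r$ tuples are distinct. The insertion marks $\alpha_r$ and so covers them all, and they stay covered until the table is emptied.

It follows that at most $n^\ell/r$ of the pairs in the table come from clean insertions. This is at most half of a full table, so altogether there are at most $4|S|H_\ell(S) + 2\lceil n^\ell/r\rceil$ insertions. They and the final buffer take $O(M\log n)$ bits each, for a total of

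$$O(r\log^2 n)\,|S|H_\ell(S) + O(n^\ell\log^2 n).$$

There are at most $|S|/M$ other operations, taking $O(r\log n)$ bits each. For $c$ large enough, they take at most $\mu|S|$ bits in total. □

For our lower bounds we assume $1 \leq \mu \in o(\log n)$; they hold all the more for smaller slack. Each adversary presents a compressible prefix followed by one block that has high entropy but on which the compressor still prints few bits.

For a state $\sigma$ and a block $Y$ of $B$ characters, let $\operatorname{cost}(\sigma,Y)$ be the expectation, over the compressor's coins, of the smaller of $B\log n$ and the number of bits printed while reading $Y$ from $\sigma$. Say the compressor *withstands* an adversary if that adversary wins with probability at most $1/\log n$. Let $T$ be the least power of 2 that is at least $n^{\ell+2}$.

**Lemma 2.** *Let $n$ be large and $B \geq \max(f, \log n)$.*

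*(a) Suppose the compressor withstands the adversary that presents a random string $S = X_1\cdots X_T$, drawn in advance, whose blocks have length $B$. If $t$ is uniform in $\{1,\ldots,T\}$ and $\sigma$ is the state just before $X_t$, then*

$$\mathbb{E}\operatorname{cost}(\sigma, X_t) \leq \bigl(\lambda\,\mathbb{E}H_\ell(S) + \mu + 2\bigr)B.$$

*(b) Suppose it withstands an adversary that presents a prefix, leaving it in state $\sigma$, then chooses a block $Y$ of length $B$, presents $Y$ and stops. Let $\Pi$ be a random variable, fixed before $Y$ is presented, that determines the output up to then. Then*

$$\mathbf{H}(Y \mid \Pi) \leq \mathbb{E}\operatorname{cost}(\sigma, Y) + 3B.$$

*Proof.* (a) Divide (1) by $T$. Its last term contributes at most $B$ per block. The event that (1) is exceeded contributes at most $(B\log n)/\log n = B$ per block.

(b) Let $b = B\log n$. Let $J$ be the number of bits printed while reading $Y$, provided that number is at most $b$ and decompression is correct; otherwise let $J = \bot$. Let $\rho$ be the coins tossed after the input ends, which are independent of $(\Pi, Y)$. Given $\Pi$, $\rho$ and $J \neq \bot$, those $J$ bits and the state after $Y$ determine the whole output, and hence $Y$. In any case $Y$ has at most $2^b$ values. Thus

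$$\begin{aligned}
\mathbf{H}(Y\mid\Pi) = \mathbf{H}(Y \mid \Pi,\rho) &\leq \mathbf{H}(J) + f + \mathbb{E}[J;\, J \neq \bot] + b\Pr[J = \bot]\\
&\leq \log(b+2) + f + \mathbb{E}\operatorname{cost}(\sigma,Y) + b/\log n .
\end{aligned}$$

Each of $\log(b+2)$, $f$ and $b/\log n$ is at most $B$. □

Like Gagie [6], we obtain strings of empirical entropy 0 from de Bruijn sequences. We fix one sequence and let it carry independent random data. Define

$$a = \lceil\mu\rceil + \ell(\ell+2) + 10, \qquad \hat n = 2^{\lfloor\log n\rfloor}, \qquad n' = \hat n/2^a, \qquad N = (n')^\ell,$$

and $C = (\ell+1)(\ell^2+2\ell+14)$. Notice that $n' > n/2^{a+1}$, that $N = n^{\ell-o(1)}$ and that $C\mu \geq (\ell+1)(a+2)$.

We view $\hat n$ of the characters as pairs consisting of one of $n'$ *labels* and an $a$-bit *payload*. Let $\Lambda$ be a cyclic de Bruijn sequence of order $\ell$ over the labels, so $|\Lambda| = N$. For a sequence $A$ of $N$ payloads, let $\Lambda[A]$ be the string with labels $\Lambda$ and payloads $A$. In any power of $\Lambda[A]$, a position's context determines that position modulo $N$, so the power has $\ell$th-order empirical entropy 0.

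**Theorem 2.** *If, for some $\lambda$, there is a polynomial-time $(\lambda,\mu)$-secure compressor with footprint $f \leq n^\ell/2^{C\mu}$ for all large $n$, then one-way functions exist.*

*Proof.* Take $B = N \geq f$. Let $\Pi$ consist of uniformly random payloads $A$, a uniformly random $t \in \{1,\ldots,T\}$ and coins for reading $\Lambda[A]^{t-1}$. Let $\sigma = F_n(\Pi)$ be the state after that string is read. The compressor withstands the adversary presenting $\Lambda[A]^T$, so Lemma 2(a) gives $\mathbb{E}\operatorname{cost}(\sigma,\Lambda[A]) \leq (\mu+2)B$.

Consider the adversary that presents $\Lambda[A]^{t-1}$, observes $\sigma$, draws a uniformly random preimage of $\sigma$ under $F_n$, and presents $Y = \Lambda[A']$, where $A'$ is that preimage's sequence of payloads. Since $(\sigma,A')$ is distributed as $(\sigma,A)$, we have $\mathbb{E}\operatorname{cost}(\sigma,Y) \leq (\mu+2)B$. On the other hand,

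$$\mathbf{H}(Y\mid\Pi) = \mathbf{H}(A\mid\sigma) \geq aB - f > (\mu+5)B.$$

By Lemma 2(b), this adversary wins with probability more than $1/\log n$ for all large $n$. If one-way functions did not exist, we could draw the preimage with $I_n$ instead. The resulting polynomial-size adversary would win with probability more than $1/\log n - 1/n$ for infinitely many $n$. □

Our remaining bounds make no computational assumptions and do not restrict the compressor's running time. The first shows that Theorem 1 cannot usefully be extended past $r = n^{\ell/2}$. Its proof is the standard chain-rule argument for indexing problems.

**Theorem 3.** *Let $n$ be large and $f \leq n^{\ell/2}/(2^{C\mu}\log n)$. For any $\lambda$, a polynomial-time adversary wins against every compressor with footprint $f$ with probability at least $1/(2\log n)$.*

*Proof.* Let $B$ be the largest power of 2 not exceeding $\sqrt N/\log n$, so $B \geq \max(f,\log n)$. Cut a uniformly random $A$ into $D = N/B$ pieces $A_1,\ldots,A_D$. One adversary presents $\Lambda[A]^{T/D}$, which has $T$ blocks. A second presents the first $t-1$ of these blocks, for uniformly random $t$, and then a block $Y$ with the labels of block $t$ and fresh random payloads. Assume the compressor withstands both.

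Suppose block $t$ is the $j$th block of the $q$th copy of $\Lambda[A]$. Let $\tau$ be the state at the start of that copy and $\sigma$ the state before block $t$. Then $\sigma$ is computed from $\tau$, $A_1,\ldots,A_{j-1}$ and fresh coins, so

$$\mathbf{I}(A_j;\sigma \mid q,j) \leq \frac1D\sum_{i=1}^D \mathbf{I}(A_i;\tau \mid A_1,\ldots,A_{i-1},q) \leq \frac fD \leq \frac{1}{\log^2 n}.$$

By Pinsker's inequality, replacing $A_j$ by fresh payloads increases the expected cost by at most $B$. By Lemma 2, therefore, $aB \leq (\mu+6)B$, a contradiction. The adversary we want chooses between our two by tossing a coin. □

Above $n^{\ell/2}$, a compressor can notice that a block has been replaced, and a single digest lets it notice even one changed word. We therefore draw each word from a short list of alternatives, so the compressor cannot know in advance which block to expect.

We then build the last block from left to right, each time keeping the candidate word that looks cheapest when the rest of the block is filled in at random. Steering by sampled conditional expectations is familiar from tampering attacks (see, e.g., [5]). Those attacks aim to change few words, whereas we must show that ours changes nearly all of them.

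**Theorem 4.** *Let $n$ be large, $\lambda \geq 1$ and*

$$1 \leq f \leq \frac{n^{\ell+1/\lambda}}{\lambda\, 2^{C\mu}\log^4 n}.$$

*There is an adversary that wins against every compressor with footprint $f$ with probability at least $1/(2\log n)$. It makes $O(f^3\log^4 n)$ trial runs of the compressor, all from one state the compressor has reached, and uses only the number of bits printed in each. Apart from these runs, it takes time polynomial in $n$.*

*Proof.* The hypothesis implies $\lambda \leq n^\ell$. Let $m = \lceil\lambda\log n\rceil$ and $B = fm$. Let $R$ and $d$ be the least powers of 2 with

$$R \geq \log n \qquad\text{and}\qquad d - 1 \geq (1+\log R)\log^2 n .$$

*The dictionary.* We use a random dictionary with $f$ columns, each containing $d$ words of length $m$. Its total length is $K = dfm \leq f\lambda\log^4 n$. Writing $k = (n')^{1/\lambda}$, we have $K \leq n^{\ell+1/\lambda}/2^{C\mu} \leq kN/2$. There are two cases.

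- If $k < 2$ then $K \leq N$. We label the words with disjoint substrings of $\Lambda$, and each character carries a payload of $w = a$ bits.
- If $k \geq 2$ we use no labels, and each character is simply a payload of $w = \log\hat n$ bits.

In both cases the payloads are independent and uniform. Let $A_{j,i}$ be the $mw$-bit payload of word $i$ in column $j$, let $A_j = (A_{j,1},\ldots,A_{j,d})$, and let $A = (A_1,\ldots,A_f)$. A *random block* is the concatenation of one uniformly random word from each column. Our first adversary presents a string $S$ of $T$ independent random blocks from this dictionary.

To bound $H_\ell(S)$, let $F_\alpha$ be the set of characters that follow $\alpha$ inside some word of the dictionary. Apply Lemma 1(b), with $G$ containing all but the first $\ell$ positions of each word of $S$ and with $p = \ell/m$. Since $4nm \leq n^{\ell+2}$, we have $\lambda p\log(4n/p) \leq \ell(\ell+2)$.

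If $k < 2$, the labels make every nonempty $F_\alpha$ a singleton. If $k \geq 2$, two different windows of length $\ell$ in the dictionary are equal with probability $\hat n^{-\ell}$, even when they overlap. In that case $\mathbb{E}|F_{(i)}| \leq 1 + K/\hat n^\ell \leq k$ for each $i \in G$, so $\lambda\,\mathbb{E}\log|F_{(i)}| \leq \log n' = w - a$ by Jensen's inequality. In both cases,

$$\lambda\,\mathbb{E}H_\ell(S) \leq w - a + \ell(\ell+2) \leq w - \mu - 10. \tag{2}$$

*The attack.* Our second adversary presents $t-1$ random blocks, for $t$ uniform in $\{1,\ldots,T\}$, leaving the compressor in state $\sigma$. Given $\sigma$ and $A$, let $v(y_1\cdots y_j)$ be the expected cost, from $\sigma$, of the block that starts with the words $y_1,\ldots,y_j$ and continues with random words from columns $j+1,\ldots,f$. For $j = 1,\ldots,f$, the adversary does the following.

1. It draws $i_j \in \{1,\ldots,d\}$, $p_j \in \{1,\ldots,R\}$ and a list $Z_j$ of $R$ payloads of $mw$ bits, all uniformly and independently.
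2. It copies $Z_j$ and overwrites entry $p_j$ of the copy with $x_j = A_{j,i_j}$. Giving each entry the labels, if any, of word $i_j$ in column $j$ yields $R$ candidate words.
3. For each candidate $y$, it estimates $v(y_1\cdots y_{j-1}y)$ by averaging over $Q = \lceil 4Rf^2\log^2 n\rceil$ independent trial runs.
4. It lets $u_j$ be the index of the first candidate with the smallest estimate, and $y_j$ be that candidate.

It then presents $Y = y_1\cdots y_f$ and stops. It makes $fRQ \in O(f^3\log^4 n)$ trial runs. As in Theorem 3, it is enough to derive a contradiction from the assumption that the compressor withstands both adversaries.

*The block $Y$ is cheap.* By Lemma 2(a) and (2), the expected value of $v$ on the empty string is at most $(w-8)B$. Each estimate has variance at most $(B\log n)^2/Q$, so the largest of the $R$ errors in a round has expectation at most $B\log n\sqrt{R/Q} \leq m/2$. The true value of the chosen candidate exceeds that of candidate $p_j$ by at most twice this error. The value of candidate $p_j$, averaged over $i_j$, is exactly $v(y_1\cdots y_{j-1})$. Thus each round increases the expectation of $v$ by at most $m$, and

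$$\mathbb{E}\operatorname{cost}(\sigma,Y) \leq (w-7)B. \tag{3}$$

*The dictionary's word is seldom chosen.* Let

$$V_j = (\sigma,\ y_1,\ldots,y_{j-1},\ A_{j+1},\ldots,A_f) \qquad\text{and}\qquad \eta_j = \mathbf{I}(x_j;\, V_j, i_j).$$

The index $u_j$ is computed from $V_j$, $i_j$, the list of candidates and fresh coins. If $x_j$ were replaced by an independent uniform payload, then $p_j$ would be independent of all of these. So, by Pinsker's inequality,

$$\Pr[u_j = p_j] \leq 1/R + \sqrt{\eta_j}. \tag{4}$$

We bound $\eta_j$ by considering the words that were *not* drawn. Let $A'_j$ be $A_j$ with entry $i_j$ deleted. Since $i_j$ is independent of $(A, V_j)$, we have $\eta_j = \frac1d\sum_i \mathbf{I}(A_{j,i};V_j)$. Since the entries of $A_j$ are independent, the information $V_j$ gives about several of them is at least the sum of what it gives about each. Therefore

$$\mathbf{I}(A'_j;\, V_j,i_j) \geq \frac1d\sum_{i'}\sum_{i\neq i'}\mathbf{I}(A_{j,i};V_j) = (d-1)\eta_j .$$

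Let $\Gamma$ consist of $(i_j,p_j,Z_j,x_j)$ for all $j$, and let $u = (u_1,\ldots,u_f)$. The variables $\Gamma, A'_1,\ldots,A'_f$ are mutually independent. Moreover, $(V_j,i_j)$ is a function of $\sigma$, $u$, $\Gamma$ and $A'_{j+1},\ldots,A'_f$. By the chain rule,

$$\begin{aligned}
(d-1)\sum_{j=1}^f\eta_j &\leq \sum_{j=1}^f \mathbf{I}(A'_j;\,\sigma,u \mid \Gamma, A'_{j+1},\ldots,A'_f)\\
&= \mathbf{I}(A'_1,\ldots,A'_f;\,\sigma,u\mid\Gamma)\\
&\leq f + f\log R.
\end{aligned}$$

The average of the $\eta_j$ is thus at most $1/\log^2 n$. Let $\kappa$ be the expected number of rounds with $u_j = p_j$. By (4) and the concavity of the square root, $\kappa \leq 2f/\log n$.

*The block $Y$ has high entropy.* Let $\Pi$ consist of $A$, the prefix, the compressor's coins while reading it, and all the $i_j$ and $p_j$. The $f(R-1)$ payloads in $Z_1,\ldots,Z_f$ that were not overwritten are independent and uniform given $\Pi$. They can be recovered from $\Pi$, $u$, $Y$ and those among them that were not chosen. The number not chosen is determined by $\Pi$ and $u$ and has expectation $f(R-2)+\kappa$. Hence

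$$f(R-1)mw \leq f\log R + \mathbf{H}(Y\mid\Pi) + \bigl(f(R-2)+\kappa\bigr)mw .$$

Because $w \leq \log n$ and $\log R \leq m$, this gives

$$\mathbf{H}(Y\mid\Pi) \geq (f-\kappa)mw - f\log R \geq (w-3)B.$$

But Lemma 2(b) and (3) give $\mathbf{H}(Y\mid\Pi) \leq (w-4)B$. □

The proof allows arbitrary transition functions, so it still applies when the compressor and decompressor share a random oracle. If the compressor is deterministic apart from a secret key that it reuses for every input, then the adversary need not see its memory at all. It can make a trial run by submitting the prefix again, followed by the trial block, and counting the bits printed during that block. If, in addition, it can run the decompressor, then $O(\log n)$ repetitions of the attack find and confirm a bad string with probability at least $1/2$.

For constant $\lambda$ and $\mu$, Theorem 4 is within a factor of $O(\log^6 n)$ of Gagie and Manzini's lossless upper bound. Combining all our bounds gives the table in Section 1.

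**Corollary 5.** *Fix $\ell \geq 1$, and let $\mu \in o(\log n)$ be at least a positive constant. Let $e(\lambda)$ be the infimum of the $x$ for which there is a polynomial-time $(\lambda,\mu)$-secure compressor with footprint $O(n^x)$. For constant $\lambda \geq 1$, we have $e(\lambda) = \ell + 1/\lambda$. For constant $\gamma > 0$, we have $e(n^\gamma) = \max(\ell-\gamma, \ell/2)$ if one-way functions exist, and $e(n^\gamma) = \ell$ otherwise.*

*Proof.* We apply the lower bounds with slack $\max(\mu,1)$, so the factors $2^{C\mu}$ in them are $n^{o(1)}$. Against a polynomial-time compressor, the adversaries of Theorems 3 and 4 have polynomial size.

For constant $\lambda$, the upper bound is Gagie and Manzini's [9] and the lower bound is Theorem 4. Now let $\lambda = n^\gamma$. Theorems 3 and 4 give $e(\lambda) \geq \max(\ell-\gamma,\ell/2)$. If one-way functions exist, Theorem 1 matches this: take $r = \lfloor n^\beta\rfloor$, with $\beta$ rational and just below $\min(\gamma,\ell/2)$. If they do not, Theorem 2 gives $e(\lambda) \geq \ell$, and the algorithm of [9] with an arbitrarily large constant ratio gives $e(\lambda) \leq \ell$. □
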